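\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\vep}{\varepsilon}
\newcommand{\op}{o_{\Prb}}
\newcommand{\Op}{O_{\Prb}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{The critical dimension for projections of\\ random walk on a hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
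We determine how many projections of random walk on $\{-1,1\}^d$ can jointly follow an Ornstein-Uhlenbeck process, in Euclidean norm and uniformly on a bounded time interval. From a given starting vertex, most $K$-dimensional orthogonal projections do so if $K=o(\sqrt{d\log d})$, and none does if $K\ge c\sqrt{d\log d}$. More precisely, suppose that $K=o(d)$ exceeds every power of $\log d$. Then for every projection and every coupling the root mean square distance between the two paths is, with high probability, at least
\[
(1-o(1))\,\frac{\sqrt8}{\varpi}\,\frac{K}{\sqrt{d\log(d/K)}},
\]
where $\varpi=2.622\ldots$ is the lemniscate constant. Most projections attain this bound, constant included, provided that the walk is not lazy or that $K\ge\sqrt d$.
\end{abstract}

\section{Introduction}

A point drawn uniformly from the sphere of radius $\sqrt d$ in $\R^d$ has nearly Gaussian coordinates. Diaconis and Freedman \cite{df} showed that as many as $K=o(d)$ of them are jointly close to independent standard normals. Skipper \cite{skipper} replaced the random point by a random process, either spherical Brownian motion or the nearest neighbour walk on the inscribed cube $\{-1,1\}^d$. He proved that its projection on a line converges to an Ornstein-Uhlenbeck (OU) process, provided that the projected starting points converge and, for the cube, that the direction has no large coordinate. He also observed that the Cram\'er-Wold device extends this to any fixed number $K$ of directions. Here we ask how fast $K$ may grow with $d$.

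For spherical Brownian motion, a short computation shows that the approximation holds for most projections throughout the range $K=o(d)$ (Proposition \ref{prop:sbm}). For the cube it stops at $K\asymp\sqrt{d\log d}$ (Theorem \ref{thm:critical}). The reason is that the walk has too little entropy. In unit time it makes about $d/2$ moves, and at the relevant time resolution each move carries $\log(d/K)$ nats. To describe a $K$-dimensional diffusion to within distance $r$ takes of order $K^2/r^2$ nats. Theorem \ref{thm:lower} turns this comparison into a lower bound for every projection and every coupling. Theorem \ref{thm:upper} shows that a random linear projection uses the available entropy without first-order loss, so that the bound is asymptotically exact. Both theorems assume that $K=o(d)$ exceeds every power of $\log d$. For lazy walks the second also assumes $K\ge\sqrt d$, a range which contains the critical one.

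Diffusion limits for the cube go back to the work of Kac \cite{kac} on the Ehrenfest urn. Schach \cite{schach} treated a fixed number of urns, and Mont\'egut \cite{montegut} other time scales. In growing dimension, the closest results known to us concern sums of $n$ independent isotropic vectors in $\R^K$ of length $O(\sqrt K)$; our setting corresponds to $n\asymp d$. At a single time, Zhai \cite{zhai} and Eldan, Mikulincer and Zhai \cite{emz} couple the normalised sum with a Gaussian vector with error $K/\sqrt n$, up to logarithmic factors. Couplings of whole paths are given by Zaitsev \cite{zaitsev}, by Mies and Steland \cite{ms} for $K$ up to about $n^{1/3}$, and in dimension-free form by Fang, Su, Wang and Wang \cite{fang}. As Zhai observed, lattice walks have error at least of order $K/\sqrt n$, so no estimate that applies to them can reach beyond $K\asymp\sqrt n$. The Ehrenfest projections of the cube meet the same obstruction (Remark \ref{rem:lattice}). Typical projections do better by a factor of order $\sqrt{\log(d/K)}$.

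Several ideas below are borrowed. Random projections of a single vector to a growing number of dimensions were studied by Meckes \cite{meckes} and Reeves \cite{reeves}. Lemma \ref{lem:subset} follows Reeves' scheme of adding noise, computing a second moment and applying Talagrand's inequality, but it needs a cancellation that is special to orthogonal projections. The lower bound is a strong converse in the style of rate-distortion theory. Berger \cite{berger} computed the rate-distortion function of the Wiener process. The variant in which the approximation must keep the law of the source, which suggests the function $\rho$ in \eqref{eq:rho}, is treated for Gaussian vectors and processes in \cite{qian,serra}. Lemma \ref{lem:cover} is a soft covering lemma in the sense of Wyner \cite{wyner} and Han and Verd\'u \cite{hv}. Its proof uses a fractional moment, as in Hayashi \cite{hayashi}, and sorts terms by overlap, as is usual for sparse regression codes \cite{vtb}. What these methods do not supply is a way to join polynomially many short pieces of the walk, all projected by the same matrix, with no accumulation of error and no loss at the junctions. That takes up most of Section \ref{sec:upper}.

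\section{Set-up and main results}

We write $[n]:=\{1,\dots,n\}$, $\one$ for a vector of ones and $\one_S$ for the indicator vector of $S$. The Euclidean norm of a vector or matrix is $|\cdot|$ and the operator norm is $\|\cdot\|$. All limits are as $d\to\infty$. The time horizon $T>0$ is fixed, and $K\le d$ depends on $d$.

A \emph{frame} is a $K\times d$ matrix $\Theta$ with orthonormal rows. Frames carry a unique rotation invariant probability measure, which we call uniform. Given a process $X$ in $\R^d$, put $Y_t:=\Theta X_t$. Brownian motions have independent coordinates of variance $2t$, and the $K$-dimensional OU-process solves
\[
dU_t=-U_t\,dt+dB_t .
\]
We shall twice use the fact that
\begin{equation}\label{eq:ode}
f_t+\int_0^tf_s\,ds=\Phi_t\quad\text{for all }t\qquad\Longrightarrow\qquad f_t=\Phi_t-\int_0^te^{-(t-s)}\Phi_s\,ds .
\end{equation}

\subsection{Continuous case: spherical Brownian motion}

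This case is included for comparison. In the normalisation of \cite{skipper}, Brownian motion on the sphere of radius $\sqrt d$ solves $dX=-(1-1/d)X\,dt+(I-XX^\top/d)\,d\widetilde B$, where $\widetilde B$ is a Brownian motion in $\R^d$.

\begin{prop}\label{prop:sbm}
Let $X$ be spherical Brownian motion from a given point and let $\Theta$ be an independent uniform frame. Given $\Theta$, one can couple $Y$ with the OU-process from $Y_0$ so that $\E\sup_{t\le T}|Y_t-U_t|^2=O(K^2/d^2)$.
\end{prop}

\begin{proof}
Given $\Theta$, on an extended probability space there is a Brownian motion $B$ with $dY=-(1-1/d)Y\,dt+(I-YY^\top/d)^{1/2}dB$. Let it drive $U$. We have $|(I-YY^\top/d)^{1/2}-I|\le|Y|^2/d$, and averaging over $\Theta$ gives $\E|Y_t|^4\le3K^2$. Now apply \eqref{eq:ode} to $Y-U$ and use Doob's inequality.
\end{proof}

\subsection{Discrete case: random walk on a hypercube}

From now on $X$ is the walk on $\{-1,1\}^d$ considered in \cite{skipper}. Let $p\in(0,1]$, possibly depending on $d$, and $\delta:=2p/d$. At each of the clock pulses $\delta,2\delta,\dots$ the walk changes the sign of a uniformly chosen coordinate with probability $p$, and otherwise stays where it is. Put
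\[
\ell:=\log\frac dK,\qquad \varpi:=2\int_0^1\frac{dt}{\sqrt{1-t^4}},\qquad r:=\frac{\sqrt8}{\varpi}\,\frac{K}{\sqrt{d\,\ell}} .
\]
The sharp estimates hold in the range
\begin{equation}\label{eq:range}
K=o(d),\qquad \frac{\log K}{\log\log d}\to\infty .
\end{equation}

\begin{thm}\label{thm:lower}
Assume \eqref{eq:range} and fix $\vep>0$. For any choice of $p$, of frames, of initial laws for $X$ and $U$, and of couplings of the two processes,
\[
\Prb\Big(\frac1T\int_0^T|Y_t-U_t|^2\,dt\ge(1-\vep)r^2\Big)\to1 .
\]
\end{thm}

\begin{proof}
Take $\eta$ small in Lemma \ref{lem:converse}, and evaluate the integrals by Lemma \ref{lem:rho}.
\end{proof}

\begin{thm}\label{thm:upper}
Assume \eqref{eq:range}, and that $p=1$ or $K\ge\sqrt d$. Fix $0<\vep<T$ and, for each $d$, a vertex $x$. For all $\Theta$ in a set of frames of uniform measure $1-o(1)$, the walk from $x$ and the OU-process from $\Theta x$ can be coupled so that, with probability $1-o(1)$ uniformly over this set,
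\[
\sup_{\vep\le t\le T}|Y_t-U_t|\le(1+\vep)r,\qquad \sup_{0\le t\le\vep}|Y_t-U_t|\le(2+\vep)r .
\]
\end{thm}

\begin{proof}
Take $\kappa$ and $t_0$ small in Lemma \ref{lem:final}. Then condition on the frame, and apply Markov's inequality to the conditional probability of failure.
\end{proof}

For a given vertex $x$, let $\dist(\Theta)$ be the infimum of those $\vep$ for which the walk from $x$ and the OU-process from $\Theta x$ admit a coupling with $\Prb(\sup_{t\le T}|Y_t-U_t|>\vep)\le\vep$. This is the Prokhorov distance for the uniform norm.

\begin{thm}\label{thm:critical}
Let $p$, $x$ and $1\le K\le d$ depend arbitrarily on $d$.
\begin{enumerate}
\item[(i)] If $K=o(\sqrt{d\log d})$ and $\Theta$ is uniform, then $\dist(\Theta)\to0$ in probability.
\item[(ii)] If $K\ge c\sqrt{d\log d}$ for a constant $c>0$, then $\liminf\,\inf_\Theta\dist(\Theta)\ge\min(1,4c/\varpi)$.
\end{enumerate}
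\end{thm}

\begin{proof}
Deleting rows does not increase $\dist$, and it takes uniform frames to uniform frames. For (i), apply Theorem \ref{thm:upper} with $\max(K,\lceil\sqrt d\rceil)$ rows, for which $r\to0$. For (ii), apply Theorem \ref{thm:lower} with $\lfloor c\sqrt{d\log d}\rfloor$ rows, for which $r\to4c/\varpi$.
\end{proof}

\begin{rem}
Since the initial laws are arbitrary, Theorem \ref{thm:lower} applies to any fixed time interval. Under the hypotheses of Theorem \ref{thm:upper}, the optimal error is therefore $(1+o(1))r$, both in root mean square over $[0,T]$ and in supremum over any fixed interval bounded away from $0$. For the supremum over all of $[0,T]$ we determine it only within a factor $2$. We do not claim sharpness for lazy walks with $K<\sqrt d$.
\end{rem}

\begin{rem}\label{rem:lattice}
Assume \eqref{eq:range}, let $K$ divide $d$, and let the rows of $\Theta$ be the normalised indicators of disjoint sets of size $d/K$. Each coordinate of $Y$ is then an Ehrenfest chain, living on a translate of $2\sqrt{K/d}\,\Z$. The Gaussian vector $U_T$ lies at distance of order $K/\sqrt d$ from the resulting lattice. These projections therefore fail already at $K\asymp\sqrt d$.
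\end{rem}

\section{Results for arbitrary projections}\label{sec:lower}

We assume \eqref{eq:range} for the rest of the paper, and take $d$ large where necessary. Thus $\ell\to\infty$, and $K/(\ell^C\log d)\to\infty$ for every fixed $C$.

\subsection{Preliminaries}

Both bounds are governed by the decreasing function
\begin{equation}\label{eq:rho}
\rho(z):=\frac{\sqrt{z^4+4}-z^2}{2},\quad z\ge0,\qquad\text{which satisfies}\qquad 1-\rho^2=z^2\rho .
\end{equation}
It plays the role of the correlation between $Y$ and $U$ at the rescaled frequency $z$.

\begin{lem}\label{lem:rho}
$\displaystyle\int_0^\infty-\tfrac12\log(1-\rho^2)\,dz=\int_0^\infty\frac{\rho}{1+\rho}\,dz=\frac\pi\varpi$.
\end{lem}

\begin{proof}
The second integrand equals $(1-\rho)/z^2$. Integration by parts turns both integrals into $\int_0^1d\rho/z(\rho)$, where $z(\rho)=\sqrt{(1-\rho^2)/\rho}$. This equals $2\int_0^1t^2(1-t^4)^{-1/2}dt$. Euler's relation
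\[
\int_0^1\frac{dt}{\sqrt{1-t^4}}\int_0^1\frac{t^2\,dt}{\sqrt{1-t^4}}=\frac\pi4
\]
finishes the proof.
\end{proof}

Put $m:=\lceil K/\ell^2\rceil$ and divide time into \emph{cells} of $\lceil m/p\rceil$ pulses. The expected number of moves in a cell is $\mu:=p\lceil m/p\rceil\in[m,m+1)$, and its duration is $\tau:=2\mu/d$. Note that
\begin{equation}\label{eq:cell}
\tau^2d\le K\tau=O(r^2/\ell)=o(r^2),\qquad \log(1/\tau)=(1+o(1))\ell .
\end{equation}

The vectors $\xi_k:=X_{k\delta}-(1-\delta)X_{(k-1)\delta}$ are martingale differences. They satisfy
\begin{equation}\label{eq:xi}
\E[\xi_k\xi_k^\top\mid\text{past}]=2\delta I-\delta^2X_{(k-1)\delta}X_{(k-1)\delta}^\top,\qquad |\xi_k|^2\le4\chi_k+2\delta,
\end{equation}
where $\chi_k$ indicates a move at the $k$th pulse. Their sum is
\[
\mc M_t:=\sum_{k\le t/\delta}\xi_k=X_t-X_0+\int_0^{\delta\lfloor t/\delta\rfloor}X_s\,ds,
\]
so that
\begin{equation}\label{eq:drift}
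\Big|Y_t-Y_0+\int_0^tY_s\,ds-\Theta\mc M_t\Big|\le\delta\sqrt d=o(r).
\end{equation}

\begin{lem}\label{lem:quad}
For a frame $\Theta$ with any number $K'\le d$ of rows, and finitely many real numbers $c_k$,
\[
\E\Big(\Big|\sum_kc_k\Theta\xi_k\Big|^2-\sum_kc_k^2|\Theta\xi_k|^2\Big)^2\le16K'\Big(\delta\sum_kc_k^2\Big)^2 .
\]
\end{lem}

\begin{proof}
The difference is the sum over $k$ of the orthogonal terms $2c_k\langle\Theta\xi_k,\sum_{l<k}c_l\Theta\xi_l\rangle$. By \eqref{eq:xi}, the $k$th term has second moment at most $4c_k^2\cdot2\delta\cdot2\delta K'\sum_lc_l^2$.
\end{proof}

\subsection{The entropy bound}

\begin{lem}\label{lem:converse}
In the setting of Theorem \ref{thm:lower}, for each fixed $\eta\in(0,1)$,
\[
\frac1{Tr^2}\int_0^T|Y_t-U_t|^2dt\ge\frac\varpi\pi I_\eta-1-\op(1),\qquad I_\eta:=\int_\eta^{1/\eta}\Big(\frac\rho{1+\rho}-\frac12\log(1-\rho^2)\Big)dz .
\]
\end{lem}

\begin{proof}
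Put $\alpha:=2K/(\varpi d\ell)$ and $\Lambda:=KT/(\pi\alpha)$, so that
\begin{equation}\label{eq:Lambda}
\frac{Td\ell}2=\frac\pi\varpi\Lambda,\qquad 4\alpha^2\Lambda=\frac\varpi\pi Tr^2 .
\end{equation}
Let $\omega_j:=\pi j/T$, $\phi_j(t):=\sqrt{2/T}\sin\omega_jt$ and $\rho_j:=\rho(\alpha\omega_j)$. Sums over $j$ are restricted to $\eta\le\alpha\omega_j\le1/\eta$. For a path $f:[0,T]\to\R^K$ with $L^2$ norm $\|f\|_2$, define
\[
\hat f_j:=2^{-1/2}\int_0^T(\phi_j-\phi_j')f\,dt=-2^{-1/2}\int_0^T\phi_j'(t)\Big(f_t-f_0+\int_0^tf_s\,ds\Big)dt .
\]
Both $(\phi_j)$ and $(\phi_j'/\omega_j)$ are orthonormal systems, whence
\begin{equation}\label{eq:bessel}
\sum_j\frac{2|\hat f_j|^2}{\omega_j^2}\le(1+\alpha/\eta)^2\|f\|_2^2 .
\end{equation}
In particular, $\|f\|_2=o(r)$ implies $\sum_j|\hat f_j|^2=o(\Lambda)$. Whatever $U_0$ may be, the vectors $u_j:=\hat U_j=2^{-1/2}\int\phi_j\,dB$ are independent standard Gaussians.

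Let $\bar Y_t:=Y_{\tau\lfloor t/\tau\rfloor}$ and denote its coefficients by $v_j$. By \eqref{eq:cell} and \eqref{eq:xi},
\begin{equation}\label{eq:skeleton}
\E|Y_t-\bar Y_t|^2\le4K\tau+2\tau^2d=o(r^2).
\end{equation}
Together with \eqref{eq:drift} and Bessel's inequality, this gives $\sum_j|v_j-y_j|^2=\op(\Lambda)$, where $y_j:=2^{-1/2}\sum_{k\le T/\delta}\phi_j(k\delta)\Theta\xi_k$.

We claim that $\E\big||y_j|^2-K\big|=o(K)$, uniformly in $j$. By \eqref{eq:xi}, $|\Theta\xi_k|^2$ is bounded and its conditional mean lies in $[2\delta(K-1),2\delta K]$. Its conditional variance is thus $O(\delta K)$. Also $\delta\sum_k\phi_j(k\delta)^2=1+O(\delta/\alpha)=1+o(1)$. Hence $\frac12\sum_k\phi_j(k\delta)^2|\Theta\xi_k|^2=K+o(K)$ in $L^2$, and Lemma \ref{lem:quad} gives the claim. The same estimate holds for $u_j$. By convergence of Riemann sums,
\begin{equation}\label{eq:lln}
\sum_j\Big(-\frac K2\log(1-\rho_j^2)+\frac{\rho_j(|u_j|^2+|v_j|^2)}{2(1+\rho_j)}\Big)=(I_\eta+\op(1))\Lambda .
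\end{equation}

Next we count the possible values of $v=(v_j)$. With probability $1-o(1)$ the walk makes at most $\nu_0:=\lceil Td/2+d^{2/3}\rceil$ moves by time $T$. In that case $\bar Y$ is determined by $X_0$ and a set of at most $\nu_0$ pairs (coordinate, cell). So $v$ lies in a deterministic set $\mc C$ with
\[
\log|\mc C|\le d\log2+\nu_0\log\frac{edT}{\tau\nu_0}=\Big(\frac\pi\varpi+o(1)\Big)\Lambda,
\]
by \eqref{eq:cell} and \eqref{eq:Lambda}.

For $w\in\mc C$, let $e^{\iota(\cdot,w)}$ be the density of $\bigotimes_j\mc N(\rho_jw_j,(1-\rho_j^2)I)$ with respect to the law of $u$. Since $\E\sum_{w\in\mc C}e^{\iota(u,w)}=|\mc C|$, we have $\max_w\iota(u,w)\le\log|\mc C|+K$ with probability at least $1-e^{-K}$. This does not involve the coupling, and $K=o(\Lambda)$. On the other hand, expanding the Gaussian density and using \eqref{eq:rho} shows that $\iota(u,v)$ is the left side of \eqref{eq:lln} minus $\sum_j|u_j-v_j|^2/(2\alpha^2\omega_j^2)$. Therefore
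\[
\sum_j\frac{|u_j-v_j|^2}{2\alpha^2\omega_j^2}\ge\Big(I_\eta-\frac\pi\varpi-\op(1)\Big)\Lambda .
\]
By \eqref{eq:bessel}, the left side is at most $(1+o(1))\|U-\bar Y\|_2^2/(4\alpha^2)$. The lemma follows from \eqref{eq:Lambda} and \eqref{eq:skeleton}.
\end{proof}

\section{Results for random projections}\label{sec:upper}

We now work under the hypotheses of Theorem \ref{thm:upper}. The plan is to add a stationary Gaussian noise to the increments of $\Theta\mc M$, just enough to make them nearly Gaussian, and to obtain a Brownian motion by filtering the result.

Let $A$ be a $K\times d$ matrix of independent standard normals, independent of the walk, with columns $A_i$. Then $\Theta:=(AA^\top)^{-1/2}A$ is a uniform frame. Probabilities include the randomness of $A$ unless stated otherwise. An event is \emph{overwhelming} if its probability is $1-O(d^{-C})$ for every $C$. The singular values of $A$ lie within $\sqrt K+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}, so
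\[
\mc A:=\big\{\|(AA^\top/d)^{1/2}-I\|\le3\sqrt{K/d}\big\}
\]
is overwhelming. Let $\gamma$ be the standard Gaussian law on $\R^K$. It follows from $\chi^2$ tail bounds that for fixed $y\in\R^d$ and $\varsigma\ge0$, and an independent $g\sim\gamma$, the event
\begin{equation}\label{eq:jl}
|\sqrt d\,\Theta y+\varsigma g|^2\le(1+1/\ell)K(|y|^2+\varsigma^2)
\end{equation}
is overwhelming, uniformly in $y$ and $\varsigma$. We write $\gamma_\Sigma$ for the law of a matrix with $K$ independent $\mc N(0,\Sigma)$ rows.

Fix $\kappa\in(0,\frac14)$, on which implied constants may depend, and set
\[
a:=\frac{K}{(1-2\kappa)\varpi m\ell}\asymp\ell,\qquad N:=2\lceil\ell^4\rceil,\qquad M:=Nm\asymp K\ell^2,\qquad h:=N\tau\asymp\ell^2e^{-\ell},
\]
\[
n:=2N\lceil T/h\rceil\asymp d/m\asymp\ell^2e^\ell,\qquad \beta:=\frac{K^2}{d\ell^2}\asymp\frac Kn .
\]
A \emph{block} consists of $N$ consecutive cells. The normalised increment over cell $s$ is
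\begin{equation}\label{eq:Z}
Z_s:=\frac{\Theta(\mc M_{s\tau}-\mc M_{(s-1)\tau})}{\sqrt{2\tau}}=\sqrt d\,\Theta D_s,\qquad D_s:=\frac{\mc M_{s\tau}-\mc M_{(s-1)\tau}}{\sqrt{4\mu}} .
\end{equation}

\subsection{The noise}

Identify $[n]$ with the cycle $\Z_n$. Define circulant matrices $H$ and $R$ by
\[
(Hv)_s:=a^2(2v_s-v_{s-1}-v_{s+1}),\qquad R:=\rho(\sqrt H).
\]
The noise is a $K\times n$ matrix with law $\gamma_{R^{-2}-I}$. Since $R\one=\one$, its rows sum to zero. Let $\Psi$ be the pseudo-inverse of $R^{-2}-I=HR^{-1}$. Then
\[
\Psi H\le R,\qquad\|\Psi\|\le n^2,\qquad\|R^{-2}\|\le(1+4a^2)^2 .
\]

Take $N$ consecutive columns of the noise and subtract their conditional mean given the other columns. We call the result the \emph{residual}. It is independent of the other columns. Each of its rows has density proportional to $\exp(-\frac12v^\top\Psi_Nv)$ on $\one^\perp\subset\R^N$, where $\Psi_N$ is the leading $N\times N$ submatrix of $\Psi$. Write the law of the residual as $\gamma_{\Sigma-I}$, so that $\Sigma\one=\one$ and $\|\Sigma\|\le\|R^{-2}\|=O(\ell^4)$. Put
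\[
\Pi:=\one\one^\top/N,\qquad\Pi^\perp:=I-\Pi,\qquad\Sigma':=\Sigma+e^{-2\ell}\Pi .
\]
The first lemma says that, through this noise, no set of moves in a block transmits more than $(1-\kappa)\ell$ nats per move. It matters that this holds also for moves near the ends of the block.

\begin{lem}\label{lem:det}
For every diagonal $N\times N$ matrix $F$ with $0\le F\le I$,
\[
\frac K2\log\frac{\det\Sigma'}{\det(\Sigma'-F)}\le(1-\kappa)\,\ell\,m\Tr F .
\]
\end{lem}

\begin{proof}
The left side is convex in $F$, so we may assume that $F=\diag(\one_S)$ with $S\subset[N]$. We have
\[
(\Sigma'-I)^{-1}=\Pi^\perp\Psi_N\Pi^\perp+e^{2\ell}\Pi\le(1+1/\ell)\Psi_N+\big((1+\ell)n^2+e^{2\ell}\big)\Pi .
\]
Hence $(I-\Sigma'^{-1})^{-1}=I+(\Sigma'-I)^{-1}$ is dominated by the symmetric Toeplitz matrix
\[
P:=I+(1+1/\ell)\Psi_N+e^{3\ell}\Pi .
\]
Let a set in a subscript denote a principal submatrix. By Jacobi's identity,
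\[
\frac{\det(\Sigma'-F)}{\det\Sigma'}=\det(I-\Sigma'^{-1})_S\ge\det(P^{-1})_S=\frac{\det P_{S^c}}{\det P}.
\]

Regard $P$ as the covariance matrix of a stationary Gaussian sequence. Then $\lambda_i:=\log(\det P_{[i]}/\det P_{[i-1]})$ is the log-variance of one term given the $i-1$ terms before it, or equally the $i-1$ terms after it. It is non-increasing in $i$. Fix $t\in[N]$ and order the indices as $t,t+1,\dots,N,t-1,\dots,1$. Reveal the terms in $S^c$, and then those in $S$ in this order. Conditioning reduces variance, so
\[
\log\frac{\det P}{\det P_{S^c}}\le\sum_{s\in S}\lambda_{|s-t|+1}.
\]
Now average over $t$, noting that $|s-t|$ takes each value at most twice. With $k:=N/2$, we get
\begin{equation}\label{eq:average}
\log\frac{\det P}{\det P_{S^c}}\le\frac{|S|}k\sum_{i\le k}\lambda_i=\frac{|S|}k\log\det P_{[k]} .
\end{equation}

We bound the last determinant by Hadamard's inequality in the cosine basis of $\R^k$. The constant vector contributes $O(\ell)$ to the logarithm. For $1\le j<k$, put $z_j:=2a\sin(\pi j/2k)\ge2aj/k$. Let $v_j\in\R^n$ be the unit vector with entries $\sqrt{2/k}\sin(\pi js/k)$ for $0\le s\le k$ and zero elsewhere. The remaining basis vectors are $c_j(s)=a(v_j(s)-v_j(s-1))/z_j$. They are orthogonal to $\one$, and
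\[
c_j^\top\Psi c_j=v_j^\top\Psi Hv_j/z_j^2\le v_j^\top Rv_j/z_j^2 .
\]
The vector $(H-z_j^2)v_j$ is supported on $\{0,k\}$ and has norm at most $2az_j/\sqrt k$. As $\rho(\sqrt{\,\cdot\,})$ is $\frac12$-Lipschitz, it follows that $v_j^\top Rv_j\le\rho(z_j)+az_j/\sqrt k$. Since $1+\rho/z^2=1/(1-\rho^2)$,
\[
\log\det P_{[k]}\le O(\ell)+(1+1/\ell)\sum_{j=1}^{k-1}\Big(-\log(1-\rho(z_j)^2)+\frac{\sqrt k}{2j}\Big).
\]
By monotonicity, dominated convergence and Lemma \ref{lem:rho}, the logarithms sum to at most
\[
\frac k{\pi a}\int_0^{\pi a}-\log\Big(1-\rho\big(2a\sin\tfrac y{2a}\big)^2\Big)dy=(1+o(1))\frac{2k}{\varpi a}.
\]
The other terms are $O(\ell^2\log\ell)=o(k/a)$. Insert this into \eqref{eq:average} and use $K/(\varpi a)=(1-2\kappa)\ell m$.
\end{proof}

Let $(S_1,\dots,S_N)$ be a uniformly random sequence of disjoint $m$-subsets of $[d]$, independent of $A$. For a vertex $x$, let $Z^*$ be the matrix with columns
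\begin{equation}\label{eq:Zstar}
Z^*_s:=-m^{-1/2}\sum_{i\in S_s}x_iA_i,\qquad s\in[N].
\end{equation}
Let $V^*$ be $Z^*$ plus an independent matrix with law $\gamma_{\Sigma'-I}$. Unconditionally, $V^*\sim\gamma_{\Sigma'}$. Let $f_A$ be the density of $V^*$ given $A$, with respect to $\gamma_{\Sigma'}$. Put $L:=K/\ell^9$.

\begin{lem}\label{lem:cover}
The event $f_A(V^*)\le e^L$ is overwhelming.
\end{lem}

\begin{proof}
By symmetry we may take $x=-\one$ and fix the sets $S_s$. Let $S$ be their union. A \emph{pattern} is a sequence $\Omega=(\Omega_1,\dots,\Omega_N)$ of disjoint subsets of $S$, each of size at most $m$. Write $|\Omega|:=\sum_s|\Omega_s|$ and $F_\Omega:=\diag(|\Omega_s|/m)$. Translate $\gamma_{\Sigma'-F_\Omega}$ by the matrix with columns $m^{-1/2}\sum_{i\in\Omega_s}A_i$, and let $\varphi_\Omega$ be the density of the resulting law with respect to $\gamma_{\Sigma'}$.

The function $f_A$ is an average of Gaussian densities over an independent copy $(S_s')$ of the random sets. The probability that $(S_s'\cap S)_s=\Omega$ is at most $(m/(d-M))^{|\Omega|}\le e^{-\ell|\Omega|}$. The columns of $A$ outside $S$ are independent of $V^*$ and of the columns in $S$. Integrating them out turns each term with pattern $\Omega$ into $\varphi_\Omega(V^*)$. Since $t\mapsto t^\kappa$ is concave and subadditive,
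\begin{equation}\label{eq:patterns}
\E f_A(V^*)^\kappa\le\sum_\Omega e^{-\kappa\ell|\Omega|}\,\E\varphi_\Omega(V^*)^\kappa .
\end{equation}

Given the columns indexed by $\bigcup_s\Omega_s$, the density of $V^*$ is $\varphi_{\Omega^*}$, where $\Omega_s^*:=S_s\cap\bigcup_t\Omega_t$. Note that $|\Omega^*|=|\Omega|$. By H\"older's inequality,
\[
\E\varphi_\Omega(V^*)^\kappa=\E\int\varphi_{\Omega^*}\varphi_\Omega^\kappa\,d\gamma_{\Sigma'}\le\max_{\Omega'\in\{\Omega,\Omega^*\}}\E\int\varphi_{\Omega'}^{1+\kappa}d\gamma_{\Sigma'} .
\]
Consider a standard normal pair with correlation $c$. Under its own law, its log-density with respect to the product law is distributed as $-\frac12\log(1-c^2)+\frac c2(g_1^2-g_2^2)$, with $g_1,g_2$ independent standard normals. So if $c_i^2$ are the eigenvalues of $\Sigma'^{-1}F_{\Omega'}$, then
\[
\E\int\varphi_{\Omega'}^{1+\kappa}d\gamma_{\Sigma'}=\prod_i(1-c_i^2)^{-\kappa K/2}(1-\kappa^2c_i^2)^{-K/2}\le\prod_i(1-c_i^2)^{-\kappa(1+\kappa)K/2}.
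\]
By Lemma \ref{lem:det} this is at most $\exp(\kappa(1-\kappa^2)\ell|\Omega|)$. Thus \eqref{eq:patterns} is at most
\[
\sum_\Omega e^{-\kappa^3\ell|\Omega|}\le(1+Ne^{-\kappa^3\ell})^M=e^{o(L)},
\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{The increment over a block}

Errors in the total increment over a block accumulate from one block to the next, so this increment needs a much finer estimate. We write $\mc W_2$ for the quadratic Wasserstein distance and $\mc L$ for law. Talagrand's inequality \cite{talagrand} and Jensen's inequality give, for a probability density $f$ with respect to $\gamma$,
\begin{equation}\label{eq:talagrand}
\mc W_2^2(f\gamma,\gamma)\le2\int f\log f\,d\gamma\le2\log\int f^2d\gamma .
\end{equation}
The bound $O(K^2/d)$ would not suffice in the next lemma. The extra factor $\ell^{-2}$ comes from the orthogonality of the rows of $\Theta$.

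\begin{lem}\label{lem:subset}
Let $S$ be a uniform $k$-subset of $[d]$, independent of $\Theta$, and $u:=(\one_S-\frac kd\one)/\sqrt{k(1-k/d)}$. Uniformly in $M/2\le k\le2M$,
\[
\E\,\mc W_2^2\big(\mc L(\sqrt d\,\Theta u\mid\Theta),\gamma\big)=O(\beta).
\]
\end{lem}

\begin{proof}
Let $\lambda:=1-e^{-2\ell}$ and $y:=\sqrt{d-1}\,\Theta u$. With an independent $g\sim\gamma$, the vector $\sqrt\lambda\,y+\sqrt{1-\lambda}\,g$ differs from $\sqrt d\,\Theta u$ by $O(Ke^{-2\ell})=O(\beta)$ in mean square. Let $f$ be its density given $\Theta$, with respect to $\gamma$. By \eqref{eq:talagrand} it suffices to show that $\E\int f^2d\gamma\le e^{O(\beta)}$.

Let $S',u',y'$ come from an independent copy of $S$, and let $q:=\langle u,u'\rangle$. Gaussian integration gives
\[
\E\int f^2d\gamma=\E\,\mc K,\qquad \mc K:=(1-\lambda^2)^{-K/2}\exp\Big(\frac{\lambda|y+y'|^2}{4(1+\lambda)}-\frac{\lambda|y-y'|^2}{4(1-\lambda)}\Big).
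\]
Fix the unit vectors $u,u'$ and write $u\pm u'=\sqrt{2(1\pm q)}\,e_\pm$, with $e_+,e_-$ orthonormal. Let $E$ be the row space of $\Theta$ and $E'$ its orthogonal projection on $e_-^\perp$. By invariance under the rotations fixing $e_-$, the space $E'$ is a uniform $K$-dimensional subspace of $e_-^\perp$, independent of $b_-:=|\Theta e_-|^2$. Let $b_+$ be the squared length of the projection of $e_+$ on $E'$. Since $|\Theta e_+|=\max_{0\ne w\in E}\langle w,e_+\rangle/|w|$, we have $|\Theta e_+|^2\le b_+$.

Put $d_+:=d-1$ and $d_-:=d$. The variables $b_\pm$ are independent, with laws $\mathrm{Beta}(K/2,(d_\pm-K)/2)$. The density of $d_\pm b_\pm$ with respect to the law of $\chi^2_K$ is
\[
w_\pm(s)=\frac{\Gamma(d_\pm/2)}{\Gamma((d_\pm-K)/2)(d_\pm/2)^{K/2}}\;e^{s/2}\Big(1-\frac s{d_\pm}\Big)^{(d_\pm-K-2)/2}
\]
for $s<d_\pm$, and zero otherwise. For $c<1$ and $v:=1/(1-c)$ we have $\E e^{cd_\pm b_\pm/2}=v^{K/2}\E w_\pm(v\chi_K^2)$. The values of $v$ that occur in $\mc K$ are
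\[
v_+=\frac{1+\lambda}{1-\lambda q},\qquad v_-=\Big(1+\frac{d-1}d\cdot\frac{\lambda(1-q)}{1-\lambda}\Big)^{-1}\le\frac d{d-1}\cdot\frac{1-\lambda}{1-\lambda q}.
\]
As $K/d=O(\beta)$, we obtain
\begin{equation}\label{eq:kernel}
\E[\mc K\mid u,u']\le e^{O(\beta)}(1-\lambda q)^{-K}\;\E w_+(v_+\chi_K^2)\;\E w_-(v_-\chi_K^2).
\end{equation}

The inequalities $(\log\Gamma)'(t)\le\log t$ and $\log(1-t)\le-t-t^2/2$ give
\[
\log w_\pm(s)\le-\frac1{4d_\pm}\Big[K^2-2(K+2)s+\Big(1-\frac{K+2}{d_\pm}\Big)s^2\Big].
\]
The bracket is at least $-O(K+K^3/d)$, so $w_\pm\le e^{O(\beta)}$ everywhere. Suppose that $|q|\le\ell^{-4}$. Then $v_+=2+O(\ell^{-4})$ and $v_-=O(\ell^{-4})$. If moreover $|\chi_K^2/K-1|\le\ell^{-2}$, then the bracket at $s=v_\pm\chi_K^2$ equals $K^2(1+O(\ell^{-2}))$. The condition on $\chi^2_K$ fails with probability at most $2e^{-K/8\ell^4}\le\beta e^{-K^2/4d}$. Hence
\begin{equation}\label{eq:gain}
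\E w_\pm(v_\pm\chi_K^2)\le\exp\big(-K^2/4d+O(\beta)\big)\qquad\text{if }|q|\le\ell^{-4}.
\end{equation}

It remains to average over $q=(|S\cap S'|-k^2/d)/(k(1-k/d))$. We have $q\ge-q_0$, where $q_0:=k/(d-k)=o(\ell^{-4})$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite{hoeffding}, and hence at most that of the Poisson variable with the same mean. Thus
\begin{equation}\label{eq:mgf}
\log\E e^{tq}\le\frac{t^2}{2d}\Big(1+O\Big(\frac tk+\frac kd\Big)\Big),\qquad0\le t\le k .
\end{equation}
For $-q_0\le q\le\ell^{-4}$ we have
\[
-\log(1-\lambda q)\le\lambda q+q^2\le(\lambda+\ell^{-4}-q_0)q+\ell^{-4}q_0 .
\]
Since $K\ell^{-4}q_0=O(\beta)$ and $K/k=O(\ell^{-2})$, it follows from \eqref{eq:mgf} that
\[
\E[(1-\lambda q)^{-K};\,q\le\ell^{-4}]\le\exp\big(K^2/2d+O(\beta)\big).
\]
In \eqref{eq:kernel}, the leading term here cancels against the two factors \eqref{eq:gain}. For $q>\ell^{-4}$, convexity gives $-\log(1-\lambda q)\le2\ell q$. As $2K\ell\le k/2$,
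\[
\E[(1-\lambda q)^{-K};\,q>\ell^{-4}]\le e^{-k/2\ell^4}\,\E e^{kq}\le\exp\big(-k/2\ell^4+O(k^2/d)\big)\le\beta .
\]
Altogether $\E\mc K\le e^{O(\beta)}(1+\beta)$, as required.
\end{proof}

The next lemma is the only place where we use the assumption that $p=1$ or $K\ge\sqrt d$.

\begin{lem}\label{lem:increment}
For the walk from any vertex $x$,
\[
\E\,\mc W_2^2\Big(\mc L\Big(\frac{\Theta(X_h-\E X_h)}{\sqrt{2h}}\Bigm|\Theta\Big),\gamma\Big)=O(\beta).
\]
\end{lem}

\begin{proof}
By symmetry take $x=-\one$. Let $\nu$ be the number of moves by time $h$, with mean $\bar M:=N\mu\sim M$. Let $S$ be the set of coordinates in which $X_h$ differs from $x$, and let $k:=|S|$. Given $k$, the set $S$ is uniform. With $u$ as in Lemma \ref{lem:subset},
\[
\frac{\Theta(X_h-\E X_h)}{\sqrt{2h}}=s\sqrt d\,\Theta u+\frac{k-\E k}{\sqrt{d\bar M}}\,\Theta\one,\qquad s^2:=\frac{k(1-k/d)}{\bar M}.
\]
The difference $\nu-k$ is at most twice the number of pairs of moves that use the same coordinate. Given $\nu$, these coincidences are pairwise independent, so $\E(\nu-k)^2=O(M^4/d^2+M^2/d)$. The second term above therefore has mean square $K\Var(k)/(d\bar M)=O(\beta)$.

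The event $M/2\le k\le2M$ is overwhelming. Indeed $\nu$ is binomial, and the number of repeated coordinates among $2M$ moves is dominated by a $\mathrm{Bi}(2M,2M/d)$ variable. By Lemma \ref{lem:subset} and the convexity of $\mc W_2^2$, we may thus replace $s\sqrt d\,\Theta u$ by $sg$ at cost $O(\beta)$, where $g\sim\gamma$ is independent of the walk.

Let $\eta:=\nu/\bar M-1$ if this lies in $[-\frac12,\frac12]$, and $\eta:=0$ otherwise. Then
\[
\E|sg-\sqrt{1+\eta}\,g|^2\le2K\,\E(s^2-1-\eta)^2=O(KM^2/d^2+K/d)=O(\beta).
\]
If $p=1$, then $\eta=0$ and the proof is finished. Otherwise let $f$ be the density of $\sqrt{1+\eta}\,g$ with respect to $\gamma$, and let $\eta'$ be an independent copy of $\eta$. By Gaussian integration and Taylor's theorem,
\[
\int f^2d\gamma=\E(1-\eta\eta')^{-K/2}\le1+\frac K2(\E\eta)^2+O(K^2)\big(\E\,\eta^2e^{K\eta^2/2}\big)^2 .
\]
Now $\Prb(|\eta|>t)\le2e^{-Mt^2/3}$, $K=o(M)$, and $\E\eta$ is exponentially small in $M$. So the right side is $1+O(K^2/M^2)=1+O(\ell^{-4})$. For $K\ge\sqrt d$ we have $\ell^{-4}\le\beta$, and \eqref{eq:talagrand} applies.
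\end{proof}

\subsection{Coupling the blocks}

We need a standard consequence of Gaussian concentration. Let $\gamma'$ be a Gaussian law whose covariance has norm at most $b$, let $V$ have density $f$ with respect to $\gamma'$, and let $\lambda>0$. Then $V$ can be coupled with $V'\sim\gamma'$ so that
\begin{equation}\label{eq:strassen}
\Prb\big(|V-V'|>4\sqrt{b\lambda}\big)\le\Prb\big(f(V)>e^\lambda\big)+e^{-\lambda}.
\end{equation}
To see this, let $E$ be closed. If $\gamma'(E)\le e^{-2\lambda}$, then $\Prb(V\in E)$ is at most the right side of \eqref{eq:strassen}. Otherwise, by Gaussian isoperimetry, the $4\sqrt{b\lambda}$-neighbourhood $E^+$ of $E$ has measure at least $1-e^{-\lambda}$. In both cases $\Prb(V\in E)-\gamma'(E^+)$ is at most the right side of \eqref{eq:strassen}, and Strassen's theorem \cite{strassen} provides the coupling. Below, such couplings and optimal $\mc W_2$ couplings are chosen measurably in the conditioning variables.

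Consider first one block, that is, the walk on $[0,h]$ from a vertex $x$. Let $Z$ be the $K\times N$ matrix with columns \eqref{eq:Z}. Let $W\sim\gamma_{\Sigma-I}$ and $g\sim\gamma$, where $A$, $W$, $g$ and the walk are independent. Define
\[
\psi:=(2\tau)^{-1/2}\Big(\Theta(X_h-\E X_h)+2e^{-\ell}\sqrt M\,(AA^\top)^{-1/2}g\Big).
\]
Given $A$, both $\psi$ and $Z\one$ have mean zero.

\begin{lem}\label{lem:block}
One can adjoin a $K\times N$ matrix $Q$ such that, uniformly in $x$:
\begin{enumerate}
\item[(a)] given $A$, the law of $Q$ is $\gamma_\Sigma$, and $Q\Pi^\perp$ is independent of $(\psi,Q\one)$;
\item[(b)] $\E\big[|Z\one-\psi|^2+|\psi-Q\one|^2;\,\mc A\big]=O(N\beta)$;
\item[(c)] the event $|(Z+W-Q)\Pi^\perp|^2\le K/N$ is overwhelming.
\end{enumerate}
\end{lem}

\begin{proof}
Continue the sequence of coordinates chosen by the walk to an infinite i.i.d.\ sequence. Let $S_1$ consist of its first $m$ distinct values, $S_2$ of the next $m$, and so on up to $S_N$. Define $Z^*$ by \eqref{eq:Zstar} and put
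\[
V^*:=Z^*+W+e^{-\ell}N^{-1/2}g\one^\top,
\]
so that Lemma \ref{lem:cover} applies.

Let $j_0:=\lceil K/\ell^{12}\rceil$. By Chernoff's bound, with overwhelming probability the number of moves by time $s\tau$ is within $j_0$ of $sm$ for every $s\le N$, and at most $j_0$ of the first $2M$ chosen coordinates are repeats. Let $O_s$ be the set of coordinates in which $X_{s\tau}$ differs from $x$. On the above event, $O_s$ and $S_1\cup\dots\cup S_s$ differ in at most $3j_0$ elements. Hence
\[
|D_s+m^{-1/2}\diag(x)\one_{S_s}|^2=O(j_0/m+m/d)=O(\ell^{-10}).
\]
By \eqref{eq:jl} and the definition of $\mc A$, with overwhelming probability
\begin{equation}\label{eq:ZZ}
|Z-Z^*|^2=O(NK\ell^{-10})=o(K/N).
\end{equation}

Put $\sigma:=\one_{O_N}-\one_{S_1\cup\dots\cup S_N}$ and $\mc S:=(\sigma,V^*\one)$. Since $W\one=0$,
\[
A(X_h-x)+2e^{-\ell}\sqrt M\,g=2\sqrt m\,V^*\one-2A\diag(x)\sigma .
\]
Thus $\psi$ is a function of $(A,\mc S)$.

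For a matrix $v\sim\gamma_{\Sigma'}$, the parts $v\one$ and $v\Pi^\perp$ are independent. The law $\gamma^\perp$ of the latter is the same as under $\gamma_\Sigma$. The event $\mc G:=\{|\sigma|^2\le3j_0,\ f_A(V^*)\le e^L\}$ is overwhelming, and on it $\sigma$ takes at most $(2ed/3j_0)^{3j_0}\le e^L$ values. So, given $A$, the law of $(\mc S,V^*\Pi^\perp)$ restricted to $\mc G$ is at most $e^{2L}$ times the product of a probability measure and $\gamma^\perp$. Let $f(\cdot\mid A,\mc S)$ be the conditional density of $V^*\Pi^\perp$ with respect to $\gamma^\perp$. Markov's inequality under the product measure gives
\[
\Prb\big(f(V^*\Pi^\perp\mid A,\mc S)>e^{3L}\big)\le\Prb(\mc G^c)+e^{-L}.
\]
Apply \eqref{eq:strassen} conditionally on $(A,\mc S)$, with $\lambda=3L$. It yields $Q^\perp\sim\gamma^\perp$, independent of $(A,\mc S)$, such that with overwhelming probability
\begin{equation}\label{eq:perp}
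|V^*\Pi^\perp-Q^\perp|^2\le48L\|\Sigma\|=O(K/\ell^5)=o(K/N).
\end{equation}

Next, given $A$, couple $\psi$ with $Q^0\sim\mc N(0,NI_K)$ optimally for $\mc W_2$. Take $Q^0$ conditionally independent of all other variables given $(A,\psi)$. Then $Q:=Q^\perp+Q^0\one^\top/N$ satisfies (a), and (c) follows from \eqref{eq:ZZ} and \eqref{eq:perp}.

On $\mc A$, the term of $\psi$ containing $g$ has mean square $O(NKe^{-2\ell})=O(N\beta)$. Lemma \ref{lem:increment} therefore gives the bound on $\psi-Q\one$ in (b). Apart from that same term, $Z\one-\psi$ equals $(2\tau)^{-1/2}\Theta\int_0^h(X_t-\E X_t)\,dt$. Since $\E|X_t-\E X_t|^2\le4N\mu$ for $t\le h$, its mean square is at most $NKh^2=O(N\beta)$.
\end{proof}

We now replace Gaussian increments by those of the walk one block at a time, as in Lindeberg's method, and resample the residual of the noise at each step. The noise remains stationary throughout, so nothing is lost at the junctions. The walk occupies the first half of the cycle, which covers $[0,T]$.

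\begin{lem}\label{lem:sweep}
One can construct $A$, the walk from $x$ on $[0,n\tau/2]$, and $K\times n$ matrices $G\sim\gamma_I$ and $\Xi^0,\Xi\sim\gamma_{R^{-2}-I}$ with the following properties.
\begin{enumerate}
\item[(a)] $A$, $G$ and $\Xi^0$ are independent.
\item[(b)] $A$, the walk, $\Xi$ and $(G_s)_{s>n/2}$ are independent.
\item[(c)] Let $Z$ have columns \eqref{eq:Z} for $s\le n/2$ and $G_s$ for $s>n/2$, and put $\Delta:=Z+\Xi-G-\Xi^0$. Then $\max_J|\Delta R\one_J|=\Op(\sqrt K)$, where $J$ ranges over the arcs of $\Z_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Start from $A,G,\Xi^0$ as in (a), and work conditionally on $A$. A superscript $(b)$ refers to the $b$th block. For $b=1,\dots,n/2N$ do the following. Let $\widetilde W^{(b)}$ be the residual of $\Xi^{b-1}$ in block $b$, and put $Q^{(b)}:=G^{(b)}+\widetilde W^{(b)}$. Take the coupling of Lemma \ref{lem:block} for the current vertex. Draw the next block of the walk, together with $g^{(b)}$ and $W^{(b)}$, from its conditional law given $Q=Q^{(b)}$. Obtain $\Xi^b$ from $\Xi^{b-1}$ by replacing the residual $\widetilde W^{(b)}$ with $W^{(b)}$. Let $\Xi$ be the last of these matrices.

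We claim that after step $b$ three objects are independent and have their intended laws: the walk so far together with $g^{(1)},\dots,g^{(b)}$; the matrix $\Xi^b$; and the columns of $G$ beyond block $b$. Suppose this holds after step $b-1$. Then $Q^{(b)}\sim\gamma_\Sigma$ is independent of the family consisting of the earlier walk and $g$'s, the columns of $\Xi^{b-1}$ outside block $b$, and the later columns of $G$. Given this family, the new variables thus have exactly the joint law in Lemma \ref{lem:block}. In particular $W^{(b)}$ has the law of a residual and is independent of the family, of the new block of the walk and of $g^{(b)}$. This proves the claim, and with it (b).

We have $\Delta^{(b)}=Z^{(b)}+W^{(b)}-Q^{(b)}$, and $\Delta$ vanishes on the second half of the cycle. Residuals have zero row sums, so $Q^{(b)}\one=G^{(b)}\one$ and
\[
\Delta^{(b)}\one=(Z^{(b)}\one-\psi^{(b)})+(\psi^{(b)}-G^{(b)}\one).
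\]
The first terms are martingale differences for the filtration of the walk and the $g$'s. For the second terms, use the filtration generated by $\Xi^0$ and all variables of the completed steps. By Lemma \ref{lem:block}(a), the law from which $\psi^{(b)}$ is drawn depends on $Q^{(b)}$ only through $G^{(b)}\one$, which is independent of the past. So the second terms are martingale differences too. The vertex at the start of each block is independent of $A$. Hence Doob's inequality and Lemma \ref{lem:block}(b) give
\[
\E\Big[\max_b\Big|\sum_{b'\le b}\Delta^{(b')}\one\Big|^2;\,\mc A\Big]=O(n\beta)=O(K).
\]
By Lemma \ref{lem:block}(c), with probability $1-o(1)$ all partial sums of columns of all the matrices $\Delta^{(b)}\Pi^\perp$ have norm at most $\sqrt K$. It follows that $\max_J|\Delta\one_J|=\Op(\sqrt K)$.

Finally, $R\one_J=\sum_{k\in\Z}\hat\phi_k\one_{J+k}$, where $\hat\phi_k$ are the Fourier coefficients of the smooth function $\phi(\theta):=\rho(2a|\sin(\theta/2)|)$. Since $\rho(z)+|\rho'(z)|=O(1/(1+z^2))$, the Cauchy-Schwarz inequality and Parseval's identity give
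\[
\Big(\sum_k|\hat\phi_k|\Big)^2\le\sum_k\frac1{1+k^2/a^2}\cdot\frac1{2\pi}\int_{-\pi}^\pi\Big(\phi^2+\frac{\phi'^2}{a^2}\Big)d\theta=O(a)\,O(1/a)=O(1).
\]
This proves (c).
\end{proof}

\subsection{Return to continuous time}

The matrix $V:=(G+\Xi^0)R$ has law $\gamma_I$ and is independent of $A$. Its columns will be the Brownian increments. Let $\mathsf e_0\in\R^n$ have entries $(t-\frac{n+1}2)/n$, $t\in[n]$, and let $\mathsf e_s$ be its cyclic shift by $s$. Then $\mathsf e_s-\mathsf e_{s-1}=\one_{\{s\}}-\one/n$. For $s\in\Z_n$ define
\[
\mc E_s:=\sqrt{2\tau}\,\big(Z(I-R)-\Xi R\big)\mathsf e_s,\qquad \mc E^0_s:=\sqrt{2\tau}\,\big(G(I-R)-\Xi^0R\big)\mathsf e_s .
\]
The two matrices in parentheses equal $Z-V-\Delta R$ and $G-V$, and both annihilate $\one$. By Lemma \ref{lem:sweep}(c) and \eqref{eq:cell}, uniformly in $0\le s\le t\le n$,
\begin{equation}\label{eq:increments}
\mc E_t-\mc E_s=\sqrt{2\tau}\,(Z-V)\one_{(s,t]}+\op(r),\qquad \mc E^0_t-\mc E^0_s=\sqrt{2\tau}\,(G-V)\one_{(s,t]} .
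\end{equation}
Put $r_\kappa:=r/\sqrt{1-2\kappa}$.

\begin{lem}\label{lem:error}
We have $\max_s|\mc E_s|\le r_\kappa+\op(r)$ and $\max_{s\le n}|\sum_{t=1}^s\mc E_t|=\op(nr)$. The same holds for $\mc E^0$.
\end{lem}

\begin{proof}
Fix $v\in\R^n$ and put $w:=(I-R)v$. By Lemma \ref{lem:sweep}(b), $(Z(I-R)-\Xi R)v$ has the form $\sqrt d\,\Theta y+\varsigma g$, where $\Theta$, $y$ and $g\sim\gamma$ are independent and
\[
y=\sum_{s\le n/2}w_sD_s,\qquad\varsigma^2=\sum_{s>n/2}w_s^2+v^\top(I-R^2)v .
\]
Write $y=\sum_kc_k\xi_k$, so that $\delta\sum_kc_k^2\le|w|^2/2d$. With overwhelming probability every cell contains at most $(1+1/\ell)\mu$ moves. Then $\sum_kc_k^2|\xi_k|^2\le(1+o(1))\sum_{s\le n/2}w_s^2$, by \eqref{eq:xi}. By Lemma \ref{lem:quad} for the frame $I_d$, the probability that $|y|^2$ exceeds $\sum_kc_k^2|\xi_k|^2$ by more than $m^{-1/4}|w|^2$ is at most $4\sqrt m/d=o(1/n)$. Now use \eqref{eq:jl} and $(I-R)^2+I-R^2=2(I-R)$. We find that, with probability $1-o(1/n)$ uniformly in $v$,
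\begin{equation}\label{eq:form}
|(Z(I-R)-\Xi R)v|^2\le(1+o(1))\,2K\,v^\top(I-R)v .
\end{equation}
The same bound holds for the Gaussian vector $(G-V)v$.

The matrix $(2\mathsf e_s^\top(I-R)\mathsf e_t)_{s,t}$ is circulant. With $z_j:=2a\sin(\pi j/n)$, its eigenvalues are $0$ and
\[
2a^2\,\frac{1-\rho(z_j)}{z_j^2}=2a^2\frac{\rho(z_j)}{1+\rho(z_j)}\le a^2,\qquad1\le j<n .
\]
Its diagonal entries equal the average of the eigenvalues. By monotonicity, dominated convergence and Lemma \ref{lem:rho}, they satisfy
\begin{equation}\label{eq:variance}
2\mathsf e_s^\top(I-R)\mathsf e_s\le\frac{2a^2}\pi\int_0^\pi\frac\rho{1+\rho}\big(2a\sin\tfrac\theta2\big)\,d\theta=(1+o(1))\frac{2a}\varpi=(1+o(1))\frac{r_\kappa^2}{2\tau K}.
\end{equation}
Apply \eqref{eq:form} to the $2n$ vectors $\mathsf e_s$ and $\sum_{t=1}^s\mathsf e_t$. The former give the first assertion. The latter give $|\sum_{t=1}^s\mc E_t|^2=O(\tau Ka^2n)=o(n^2r^2)$.
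\end{proof}

\begin{lem}\label{lem:final}
Fix $0<t_0<T$. On an extension of the space of Lemma \ref{lem:sweep} there is a process $U$ which, given $\Theta$, is the OU-process from $\Theta x$, and which satisfies, uniformly in $t\le T$,
\[
|Y_t-U_t|\le\big(1+t_0+(1-t/t_0)_+\big)\,r_\kappa+\op(r).
\]
\end{lem}

\begin{proof}
Set $B_{s\tau}:=\sqrt{2\tau}\,V\one_{[s]}$ and interpolate with independent Brownian bridges. Then $B$ is a Brownian motion independent of $A$. With probability $1-o(1)$, both $B$ and $\Theta\mc M$ oscillate by $O(\sqrt{K\tau})=o(r)$ on every cell. For $B$ this is a Gaussian tail bound. For $\Theta\mc M$, the drift contributes at most $\tau\sqrt d$. Moreover, with overwhelming probability $X_t-X_{\tau\lfloor t/\tau\rfloor}$ takes $O(d)$ values, each of squared length at most $8m$, and \eqref{eq:jl} applies to each of them.

Since $Z=G$ on the second half of the cycle, \eqref{eq:increments} gives $\mc E_0-\mc E_s=\mc E_0^0-\mc E_s^0+\op(r)$ for $n/2<s\le n$. Average over these $s$ and use Lemma \ref{lem:error}. This shows that $\mc E_0=\zeta+\op(r)$, where $\zeta:=\mc E_0^0$. By \eqref{eq:increments} again, uniformly in $t\le T$,
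\begin{equation}\label{eq:offset}
\Theta\mc M_t-B_t=\mc E_{\lfloor t/\tau\rfloor}-\zeta+\op(r).
\end{equation}

We absorb the offset $\zeta$ into $B$ by a small rotation. The pair $(B,\zeta)$ is centred Gaussian with $K$ i.i.d.\ coordinates, and covariances in this paragraph refer to one coordinate. By \eqref{eq:variance}, $\varsigma^2:=\Var\zeta=4\tau\,\mathsf e_0^\top(I-R)\mathsf e_0=O(r^2/K)=o(1)$. Also
\[
\Cov(B_{s\tau},\zeta)=-2\tau(\mathsf e_s-\mathsf e_0)^\top(I-R)\mathsf e_0,
\]
so $|\Cov(B_t,\zeta)|\le\varsigma^2$ for all $t$. Let $g_1:=B_{t_0}/\sqrt{2t_0}$ and $\vartheta(t):=\min(1,t/t_0)$. By Gaussian regression,
\[
\zeta=c_1g_1+c_2g_2,\qquad B_t=\sqrt{2t_0}\,\vartheta(t)g_1+b(t)g_2+B_t^\perp,
\]
where $g_1,g_2\sim\gamma$ and $B^\perp$ are independent. The covariance bound gives $c_1=O(\varsigma^2)$ and $c_2b(t)=O(\varsigma^2)$, while $|c_2|\le\varsigma$ and $b(t)=O(1)$. Put $\theta:=\arcsin(c_2/\sqrt{2t_0})$. Define $B'$ by replacing $(g_1,g_2)$ with $(g_1\cos\theta-g_2\sin\theta,\ g_1\sin\theta+g_2\cos\theta)$ in the formula for $B$. Then $B'$ is again a Brownian motion independent of $A$, and
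\[
B_t'-B_t=-\vartheta(t)\zeta+O(\varsigma^2)(|g_1|+|g_2|)=-\vartheta(t)\zeta+\op(r).
\]

Let $U$ start from $\Theta x$ and be driven by $B'$. By \eqref{eq:drift} and \eqref{eq:offset}, the difference $Y-U$ satisfies \eqref{eq:ode} with
\[
\Phi_t=\mc E_{\lfloor t/\tau\rfloor}-(1-\vartheta(t))\zeta+\op(r).
\]
By Lemma \ref{lem:error}, $|\mc E_s|$ and $|\zeta|$ are at most $r_\kappa+\op(r)$. Since $n\tau=O(1)$, the same lemma and an integration by parts give $\int_0^te^{-(t-s)}\mc E_{\lfloor s/\tau\rfloor}\,ds=\op(r)$, uniformly in $t\le T$. Finally, $\int_0^t(1-\vartheta(s))\,ds\le t_0$. Substituting these bounds into \eqref{eq:ode} proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{berger} T. Berger. Information rates of Wiener processes. \emph{IEEE Trans. Inform. Theory} 16 (1970), 134--139.

\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

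\bibitem{df} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987), 397--423.

\bibitem{emz} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48 (2020), 2494--2524.

\bibitem{fang} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

\bibitem{hv} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39 (1993), 752--772.

\bibitem{hayashi} M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory} 52 (2006), 1562--1575.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

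\bibitem{kac} M. Kac. Random walk and the theory of Brownian motion. \emph{Amer. Math. Monthly} 54 (1947), 369--391.

\bibitem{meckes} E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. arXiv:1102.3438.

\bibitem{ms} F. Mies and A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. arXiv:2203.03237.

\bibitem{montegut} F. Mont\'egut. Double asymptotic for random walks on hypercubes. arXiv:1801.03741.

\bibitem{qian} J. Qian, S. Salehkalaibar, J. Chen, A. Khisti, W. Yu, W. Shi, Y. Ge and W. Tong. Rate-distortion-perception tradeoff for Gaussian vector sources. arXiv:2406.18008.

\bibitem{reeves} G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

\bibitem{schach} S. Schach. Weak convergence results for a class of multivariate Markov processes. \emph{Ann. Math. Statist.} 42 (1971), 451--465.

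\bibitem{serra} G. Serra, P. A. Stavrou and M. Kountouris. On the rate-distortion-perception function for Gaussian processes. arXiv:2501.06363.

\bibitem{skipper} M. Skipper. Limit theorems for projections of random walk on a hypersphere. arXiv:0908.3536.

\bibitem{strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6 (1996), 587--600.

\bibitem{vtb} R. Venkataramanan, S. Tatikonda and A. Barron. Sparse regression codes. arXiv:1911.00771.

\bibitem{wyner} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975), 163--179.

\bibitem{zaitsev} A. Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Statist.} 2 (1998), 41--108.

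\bibitem{zhai} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170 (2018), 821--845.

\end{thebibliography}

\end{document}
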